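# Partial likelihoods as marginal posteriors in Cox regression, with and without synthetic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of the Cox model often replace the marginal likelihood of the coefficients by a partial likelihood. Li and Huang (2023) use two such objects: Cox's partial likelihood times a catalytic prior, and a weighted partial likelihood in which synthetic subjects join the risk sets. We determine how closely a prior on the baseline hazard can reproduce each.

For the weighted version, we add two further synthetic subjects and construct a proper conjugate prior. Suppose that their weight is at least a fixed fraction of the sample size $n$, the dimension and the synthetic weight. Suppose also that the synthetic design has full rank, and that the synthetic times divide the follow-up into cells of bounded failure weight. Then the two posteriors differ by $O(n^{-1/2})$ in total variation, with no model assumed for the data. No prior on hazard functions improves this worst-case rate.

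For Cox's partial likelihood, fix a nonconstant design, a positive log-concave prior density for the coefficients, and follow-up to the $m$th failure, where $m\ge3$. No proper prior on continuous baselines reproduces it, even if the baseline depends on the coefficients. To come within a small $\varepsilon$ on average, a prior must predict that the follow-up exceeds the shortest gap between failures by a factor that is a tower of $m-1$ exponentials in a power of $1/\varepsilon$. This height is exact.

## 1 Introduction

In the model of Cox (1972), covariates multiply an unspecified baseline hazard. A Bayesian who wants to learn the regression coefficients should put a prior on that hazard and integrate it out. A common shortcut is to multiply a prior for the coefficients by the partial likelihood and treat the product as the posterior.

The standard justifications of this shortcut have limited reach. Some expand the marginal likelihood under a diffuse prior (Kalbfleisch, 1978; Sinha et al., 2003). Others use a normal approximation with the number of covariates $p$ fixed and the sample size $n$ large (Kim, 2006; Castillo, 2012). They do not bound the error when $p$ is comparable to $n$, and they do not say whether a better prior could remove it.

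Both questions arise in Li and Huang (2023), who regularize the Cox model with synthetic data. Their catalytic-regularized estimator (CRE) maximizes a prior times the partial likelihood and is presented as an approximate marginal posterior mode. Their weighted mixture estimator (WME) maximizes a partial likelihood of the pooled real and synthetic data. It comes from profiling a joint density whose base measure is left unspecified, and its Bayesian analysis is set aside.

We ask whether either objective is a marginal posterior density. The main contributions are the following.

(1) We supply a base measure and obtain a proper, conjugate joint catalytic prior. The construction adds two synthetic subjects, which we call guards. It requires synthetic covariates that span $\mathbb R^p$ and synthetic times that cover the follow-up.

(2) We bound the total variation distance between its marginal posterior and the normalized weighted partial likelihood, for arbitrary real covariates, outcomes and censoring. If the guard weight is at least a fixed fraction of $n$, $p$ and the synthetic weight, the bound is $O(\kappa/\sqrt n)$. Here $\kappa$ is the largest failure weight in one cell of the synthetic time grid. No prior on hazard functions has a better worst-case rate.

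(3) For Cox's partial likelihood with follow-up to the $m$th failure, $m\ge3$, we prove a tower law. Fix a nonconstant design and a positive log-concave prior density for the coefficients. Consider proper priors on continuous baselines under which the follow-up is typically at most $N$ times the shortest gap between failures. For large $N$, their smallest average error lies between two negative powers of the $(m-1)$-fold iterated logarithm of $N$.

Section 2 reviews the two objectives, and Section 3 constructs the joint prior. Section 4 states the theorems, and Section 5 discusses their scope. Related literature and all proofs are in the appendices.

## 2 Review of existing methods

We write $\|P-P'\|=\sup_A|P(A)-P'(A)|$ for total variation distance.

### 2.1 Proportional hazards model and partial likelihood

Subject $i$ has covariates $X_i\in\mathbb R^p$, observed time $Y_i$, failure indicator $\delta_i$ and relative risk $\theta_i=\exp(X_i^\top\beta)$. With baseline hazard $h$ and $H(t)=\int_0^th$, the likelihood of the data $D$ and the partial likelihood are
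$$
L(\beta,h\mid D)=\prod_{i=1}^n\{\theta_ih(Y_i)\}^{\delta_i}e^{-\theta_iH(Y_i)},\qquad
PL(\beta)=\prod_{i=1}^n\Big\{\frac{\theta_i}{\sum_{l:Y_l\ge Y_i}\theta_l}\Big\}^{\delta_i}.
$$
For a prior density $\pi$, we call $\pi_{PL}\propto\pi\cdot PL$ the *partial posterior*.

If follow-up stops at a prescribed number of failures, $PL$ is the probability of the observed order of failure (Kalbfleisch and Prentice, 1973). The partial posterior is then the posterior given that order. It equals the full posterior only if the failure times add no information about $\beta$.

### 2.2 Catalytic priors

A catalytic prior (Huang et al., 2020) is the likelihood of $M$ synthetic observations $D^*$ raised to the power $\tau/M$. The synthetic observations come from a simple model, and $\tau>0$ is their total weight.

The Cox catalytic prior is $\pi(\beta)\propto L(\beta,h_0^+\mid D^*)^{\tau/M}$, where $h_0^+$ is a fixed constant hazard. It is log-concave, and the CRE is the mode of its partial posterior. The WME instead lets the real and synthetic subjects share the unknown $h$, and profiles $h$ out of
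$$L(\beta,h\mid D)\,L(\beta,h\mid D^*)^{\tau/M}.$$

## 3 A joint catalytic prior for Cox models

### 3.1 Prior formulation

We treat the synthetic data as fixed. The real subjects $i=1,\dots,n$ have weight $w_i=1$. The synthetic subjects $i=n+1,\dots,n+M$ have $w_i=\tau/M$ and $\delta_i=1$. Let $0<s_1<\dots<s_J$ be the distinct synthetic times, and put $s_0=0$. We take $h$ equal to a constant $\lambda_j>0$ on each cell $I_j=(s_{j-1},s_j]$.

We add two *guards*, each with covariate vector $0$ and weight $a>0$. One fails at time $0$, and the other is censored at $s_J$. The total risks at time $0$ and at a time $t\in(0,s_J]$ are
$$
S_0=2a+\sum_iw_i\theta_i,\qquad S(t)=a+\sum_{i:Y_i\ge t}w_i\theta_i .
$$
Sums and products over $i$ now run over all $n+M$ subjects. For the enlarged data set, the WME objective is
$$
\widetilde{PL}(\beta)=S_0^{-a}\prod_i\{\theta_i/S(Y_i)\}^{w_i\delta_i}. \tag{1}
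$$
Let $\tilde\pi$ be the probability distribution with density proportional to (1).

The *joint catalytic prior* is proportional to
$$
S_0^{-a}\,e^{-aH(s_J)}\,L(\beta,h\mid D^*)^{\tau/M}\;d\beta\prod_{j=1}^J\frac{d\lambda_j}{\lambda_j}. \tag{2}
$$
The first two factors come from the guards. The factor $S_0^{-a}$ involves the real covariates but not the real outcomes.

### 3.2 Bayesian inference

Let $D_j=\sum_{i:Y_i\in I_j}w_i\delta_i$ be the failure weight in $I_j$, and let $\bar S_j$ be the time average of $S$ over $I_j$. Multiplying (2) by $L(\beta,h\mid D)$ gives the posterior. Given $\beta$, the $\lambda_j$ are independent gamma variables with shape $D_j$ and rate $|I_j|\bar S_j$. The marginal posterior $\pi_B$ of $\beta$ has density proportional to
$$
B(\beta)=S_0^{-a}\prod_i\theta_i^{w_i\delta_i}\prod_j\bar S_j^{-D_j}. \tag{3}
$$

### 3.3 Specification of components

The number of synthetic subjects enters our error bound only through
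$$\kappa=\max_jD_j .$$
If $M\ge\tau$, the synthetic times are distinct, and each cell contains at most one real failure, then $\kappa\le2$. For distinct real failure times, this holds almost surely for all large $M$ when the synthetic times are drawn independently from a positive density.

With the default $\tau=p$ and with $p$ comparable to $n$, the guard weight may be any fixed fraction of $\tau$.

## 4 Theoretical properties

We first study the joint catalytic prior and then turn to Cox's partial likelihood.

### 4.1 Properness

**Assumption 1.** The synthetic covariates span $\mathbb R^p$, and every real time satisfies $0<Y_i\le s_J$.

**Theorem 1 (Properness).** Under Assumption 1, the prior (2) is proper, and $\tilde\pi$ and $\pi_B$ are proper log-concave distributions.

### 4.2 The weighted partial likelihood

Put $W=n+\tau+2a$ and $A=(2W/a)^{2W/a}e^{3p/a}$.

**Theorem 2 (Agreement of the posteriors).** Suppose that Assumption 1 holds and $a\ge16$.

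(a) For every data set,
$$
\|\pi_B-\tilde\pi\|\le\frac{3A\kappa}{2\sqrt a}.
$$
In particular, if $n+p+\tau\le Ka$, the distance is at most $C_K\kappa/\sqrt n$, where $C_K$ depends only on $K$.

(b) Suppose also that $M\ge\tau$ and that the synthetic times are distinct. If the real outcomes are drawn from the prior predictive distribution and censored at $s_J$, then $\mathbb E\kappa\le1+3A^2\log(1+\tau)$.

Part (a) places no condition on the real covariates, and the Cox model need not be true. One may therefore draw $\beta$ from $\tilde\pi$ and then draw the $\lambda_j$ from their gamma laws. The result is within the same distance of the full joint posterior.

The rate cannot be improved by changing the prior.

**Theorem 3 (Optimality of the rate).** Let $p=1$, let $n\ge16$ be even, and let $a=\tau=n$. Take $M\ge n$ distinct synthetic times, and synthetic covariates in $[-1,1]$ that are not all zero. Give half of the real subjects covariate $1$ and the others covariate $-1$.

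Consider any prior, proper or improper, on $\beta$ and on hazard functions integrable over $[0,s_J]$. Suppose that the likelihood has a finite positive integral for every data set. Then, on some data set with $\kappa\le2$, the marginal posterior of $\beta$ is at distance at least $c/\sqrt n$ from $\tilde\pi$. The constant $c>0$ is absolute.

### 4.3 Cox's partial likelihood

We now remove the synthetic subjects from the risk sets.

**Assumption 2.** The covariates $X_1,\dots,X_n$ are fixed and not all equal. Follow-up stops at the $m$th failure, where $3\le m\le n$, and there is no other censoring. The probability density $\pi$ is positive and log-concave on $\mathbb R^p$.

This covers proper Cox catalytic priors, as well as Gaussian and Laplace priors.

A *joint prior* $\Pi$ is any probability law of $(\beta,H)$ under which $\beta\sim\pi$ and $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(\infty)=\infty$. The baseline may depend on $\beta$ and on the design in any way. The data consist of the failure times $T=(T_1<\dots<T_m)$ and the ordered list $\sigma$ of the subjects who failed. Define
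$$
\varepsilon(\Pi)=\mathbb E\,\big\|\Pi(\beta\in\cdot\mid T,\sigma)-\pi_{PL}\big\|,\qquad
\mathcal R=\frac{T_m}{\min_{k<m}(T_{k+1}-T_k)} .
$$
Expectations and probabilities refer to the prior predictive distribution.

The error $\varepsilon(\Pi)$ is a classical criterion for approximating a formal posterior by proper ones (Stone, 1970; Heath and Sudderth, 1989). The *resolution* $\mathcal R$ is the length of follow-up measured in units of the shortest gap between failures.

Write $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{k+1}(x)=2^{\operatorname{tow}_k(x)}$. Let $\log^{(k)}$ be the inverse of $\operatorname{tow}_k$.

**Theorem 4 (Tower law).** Under Assumption 2, there are constants $c,C>0$, depending only on the design and on $\pi$, for which the following hold.

(a) For every joint prior $\Pi$ and every integer $x\ge1$,
$$
\mathbb P\{\mathcal R\le\operatorname{tow}_{m-1}(x)\}\le C\,x^{2^m}\varepsilon(\Pi)^c .
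$$

(b) For every $\varepsilon\in(0,1/2)$, there is a joint prior such that
$$
\varepsilon(\Pi)\le\varepsilon,\qquad \mathbb P\{\mathcal R\le\operatorname{tow}_{m-1}(\varepsilon^{-C})\}\ge1-\varepsilon .
$$
Its hazard is piecewise constant and independent of $\beta$.

Each additional failure thus costs one more exponential. Allowing the baseline to depend on $\beta$ does not lower the height.

**Corollary 1.** Under Assumption 2, no joint prior has $\varepsilon(\Pi)=0$. Let $\varepsilon^*(N)$ be the infimum of $\varepsilon(\Pi)$ over joint priors with $\mathbb P(\mathcal R\le N)\ge1/2$. There are constants $c',C'>0$, depending only on the design and on $\pi$, such that for all large $N$,
$$
(\log^{(m-1)}N)^{-C'}\le\varepsilon^*(N)\le(\log^{(m-1)}N)^{-c'} .
$$

Because the constants depend on the design, this is compatible with normal approximations for fixed $p$ and growing $n$. The next result shows that a large sample need not remove the obstruction in high dimension.

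**Corollary 2.** Let $p=m=n$, and suppose the design matrix is invertible. Let $\pi$ be the population ($M=\infty$) Cox catalytic prior with $\tau=n$. Take the synthetic covariates uniform on the observed rows, and the synthetic times independent of them and exponential with rate $h_0^+$.

Suppose the joint priors $\Pi_n$ satisfy $\mathbb P\{\mathcal R\le\operatorname{tow}_j(n)\}\ge1/2$ for some fixed $j\ge0$. Then
$$
\varepsilon(\Pi_n)\,\log^{(l)}n\to\infty\qquad\text{for every fixed } l\ge1 .
$$

If this error tends to zero at all, it does so more slowly than every iterated logarithm. For the same design and $a=\tau=n$, Theorem 2 gives the weighted partial likelihood an average error of $O(n^{-1/2}\log n)$.

## 5 Discussion

Synthetic data can enter a Cox analysis through a prior factor or through the risk sets, and the choice affects the Bayesian meaning of the result. With guards of weight comparable to $n+p+\tau$ and a fine synthetic grid, the WME objective is a marginal posterior up to an error of optimal worst-case order. Under Assumption 2, the CRE objective is a limit of marginal posteriors, but only along priors that predict extremely uneven failure times.

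The results have several restrictions. The guards modify the WME, and we have not proved Theorem 2 without them. The constant $A$ is large because it covers every data set, and the intermediate bound (5) can be much smaller. Theorem 4 does not cover improper priors, baselines with jumps or random censoring. Its exponents are not sharp, although the height of the tower is. The comparison after Corollary 2 involves two follow-up schemes, and the lower bound there comes from the last few failures, where the risk sets are small. None of the results ranks the CRE and the WME by frequentist risk.

## Appendix A. Related literature

**Bayesian readings of partial likelihood.** Kalbfleisch (1978) and Sinha et al. (2003) use gamma processes. In the diffuse limit, a failure contributes $-\log(1-q)$, where $q$ is its factor in $PL$, so the agreement holds to first order in $q$. Kim and Lee (2003) recover $PL$ with a Bayesian bootstrap supported on the observed failure times. Ohigashi et al. (2026) base posterior computation on rank-ordered likelihoods. The gamma conjugacy in Section 3.2 is standard (Ibrahim et al., 2001).

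**Large-sample theory.** Kim (2006), Castillo (2012) and Miller (2021) prove normal limits for full or partial posteriors with $p$ fixed. Li and Huang (2024) study synthetic-data estimators in high-dimensional generalized linear models. Theorem 2 compares two posteriors directly and uses no normal limit.

**Hiding numerical values while keeping their order.** The nonexistence statement in Corollary 1 is related to the result of Hill (1968) that his rank-based predictive rule has no countably additive realization. Jakobsen et al. (2016) and Gravin et al. (2023) obtain tower bounds for increasing random sequences whose subsequences are nearly indistinguishable. Lemma 6 is a version of their construction.

In Theorem 4(a), the random time scale may change with $\beta$, and indistinguishability of subsequences is not a hypothesis. We derive a weaker invariance and combine it with a monotone colouring. The colouring uses the differing-digit device of Erdős et al. (1965) and Cole and Vishkin (1986).

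## Appendix B. Proof of Theorem 1

Let $S^*(t)$ be $S(t)$ with the real subjects omitted. It is constant on each cell. Integrating (2) over the $\lambda_j$ therefore gives a multiple of
$$
S_0^{-a}\prod_{i>n}\{\theta_i/S^*(Y_i)\}^{\tau/M}. \tag{4}
$$
In this appendix, constants may depend on the data. For $Y_i\in I_j$,
$$\bar S_j\ge a+w_i\theta_i(Y_i-s_{j-1})/|I_j|.$$
Hence each ratio $\theta_i/\bar S_j$ in (3) is at most $C\min(\theta_i,1)$. The same holds for each ratio in (1) and (4). Also $S_0\ge c\max(1,\max_i\theta_i)$.

Thus (1), (3) and (4) are all at most $C\exp(-c\max_{i>n}|X_i^\top\beta|)$, which is integrable under Assumption 1. The functions $S_0$, $S(t)$, $S^*(t)$ and $\bar S_j$ are positive combinations of exponentials of linear functions. Their logarithms are convex, so (1), (3) and (4) are log-concave. ∎

## Appendix C. Proof of Theorem 2

Put
$$
Z=\log\frac{S_0}{a},\qquad
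f=\log\frac{B}{\widetilde{PL}}=\sum_j\sum_{i:Y_i\in I_j}w_i\delta_i\log\frac{S(Y_i)}{\bar S_j}.
$$
The oscillations of $\log S$ over the cells sum to at most $Z$. Hence $|f|\le\kappa Z$.

For $t\in[0,1]$, let $V_t=-\log\widetilde{PL}-tf$. Let $\pi_t\propto e^{-V_t}$, with expectation $\mathbb E_t$. Each $V_t$ is convex, $\pi_0=\tilde\pi$, and $\pi_1=\pi_B$.

Relabel the $n+M$ subjects in increasing order of $Y_i$. Put $\omega_i=w_i\theta_i$ and $R_i=a+\sum_{l\ge i}\omega_l$, so that $R_{n+M+1}=a$.

**Lemma 1.** The Hessian of $V_t$ is positive definite, and
$$\nabla f^\top(\nabla^2V_t)^{-1}\nabla f\le9\kappa^2e^Z/a.$$

*Proof.* Fix $u\ne0$ and put $u_i=X_i^\top u$. Consider the distribution with mass $\omega_i/S_0$ at $u_i$ and mass $2a/S_0$ at $0$. Let $\mu$ be its mean and $v^2$ its variance. Assumption 1 gives $v>0$. Since $V_t-a\log S_0$ is convex, $u^\top\nabla^2V_t\,u\ge av^2$.

Let $\bar u_i=\partial_u\log R_i$. The derivative $\partial_u\log\bar S_j$ is a weighted average of the values of $\partial_u\log S$ on $I_j$. Therefore
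$$
|\partial_uf|\le\kappa\sum_i|\bar u_i-\bar u_{i+1}|=\kappa\sum_i\frac{\omega_i}{R_i}\,|u_i-\bar u_{i+1}| .
$$
We have $\sum_i\omega_i/R_i^2\le\sum_i(R_{i+1}^{-1}-R_i^{-1})\le1/a$. The Cauchy–Schwarz inequality then gives
$$
\sum_i\frac{\omega_i}{R_i}|u_i-\mu|\le v\sqrt{S_0/a},\qquad |\bar u_{i+1}-\mu|\le v\sqrt{S_0/R_{i+1}} .
$$
Moreover,
$$
\sum_i\frac{\omega_i}{R_i\sqrt{R_{i+1}}}\le2\sum_i\big(R_{i+1}^{-1/2}-R_i^{-1/2}\big)\le\frac2{\sqrt a}.
$$
Combining these bounds yields $|\partial_uf|\le3\kappa ve^{Z/2}$. The lemma follows on maximizing $(\partial_uf)^2/(u^\top\nabla^2V_t\,u)$ over $u$. ∎

**Lemma 2.** If $\kappa\le a/4$, then $\mathbb E_te^Z\le A^2$ for all $t\in[0,1]$. The mean of $e^Z$ under the prior (4) is also at most $A^2$.

*Proof.* Let $d=\sum_iw_i\delta_i$, so that $d\le W-2a$. By telescoping,
$$\sum_i\omega_i/S(Y_i)\le\sum_i\omega_i/R_i\le Z.$$
Jensen's inequality gives $\sum_iw_i\delta_i\log\{\theta_i/S(Y_i)\}\le d\log(Z/d)$. Also $V_0(0)\le(a+d)\log W$. Hence
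$$
V_0(\beta)-V_0(0)\ge aZ-a\log(W/a)-d\log(WZ/d)\ge\frac{aZ}2-(a+d)\log\frac{2W}a ,
$$
where the last step uses $d\log\{aZ/(2d)\}\le aZ/2$. Now use $|f|\le\kappa Z$ and $Z(0)=\log(W/a)$ to obtain
$$
V_t(\beta)-\min V_t\ge V_t(\beta)-V_t(0)\ge\frac{aZ}4-W\log\frac{2W}a .
$$

If $V$ is convex with minimum $0$ at the origin, then $(1-s)V(\beta)\ge V((1-s)\beta)$ for $0<s<1$. Thus $\int e^{-(1-s)V}\le(1-s)^{-p}\int e^{-V}$. Apply this to a translate of $V_t-\min V_t$, with $s=4/a\le1/4$. We get
$$
\mathbb E_te^Z\le(2W/a)^{4W/a}(1-4/a)^{-p}\le A^2 .
$$
For (4), repeat the argument for $t=0$, with $S^*$ in place of $S$ and with $d=\tau$. That case does not involve $\kappa$. ∎

*Proof of Theorem 2(a).* The bound is trivial if $\kappa>a/4$, so assume $\kappa\le a/4$.

We use Theorem 4.1 of Brascamp and Lieb (1976). It states that if a density is proportional to $e^{-V}$, where $V$ is $C^2$ with positive definite Hessian, then every $C^1$ function $f$ of finite variance satisfies
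$$\operatorname{Var}f\le\mathbb E\{\nabla f^\top(\nabla^2V)^{-1}\nabla f\}.$$
Our $f$ grows at most linearly, and the $\pi_t$ have uniformly exponential tails by Appendix B. Since $\partial_t\pi_t=(f-\mathbb E_tf)\pi_t$, Lemma 1 gives
$$
\|\pi_B-\tilde\pi\|\le\frac12\int_0^1(\operatorname{Var}_tf)^{1/2}dt\le\frac{3\kappa}{2a}\int_0^1(\mathbb E_tS_0)^{1/2}dt . \tag{5}
$$
Lemma 2 gives $\mathbb E_tS_0\le aA^2$, which proves the claim. ∎

*Proof of Theorem 2(b).* Let $N_j$ be the number of real failures in $I_j$, and put $s=1+e^{-Z}/2$. Given $(\beta,h)$, the real subjects are independent, and subject $i$ fails in $I_j$ with probability at most $\theta_i\lambda_j|I_j|$. Hence
$$\mathbb E(s^{N_j}\mid\beta,h)\le\exp\{(s-1)S_0\lambda_j|I_j|\}=\exp(a\lambda_j|I_j|/2).$$
Under the prior and given $\beta$, the variable $\lambda_j|I_j|$ is gamma with shape $\tau/M$ and rate at least $a$. Thus $\mathbb E(s^{N_j}\mid\beta)\le2^{\tau/M}\le1+\tau/M$.

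Summing $s^{N_j}-1$ over the $M$ cells gives $\mathbb E(s^{\max_jN_j}\mid\beta)\le1+\tau$. By Jensen's inequality and $\log s\ge e^{-Z}/3$,
$$\mathbb E(\max_jN_j\mid\beta)\le3e^Z\log(1+\tau).$$
Now use $\kappa\le1+\max_jN_j$ and Lemma 2. ∎

## Appendix D. Proof of Theorem 3

Let the subjects with covariate $-1$ fail at interior points $t_1,\dots,t_{n/2}$ of distinct cells. Form two data sets by censoring the other subjects either at the times $t_k+\eta$ or at the times $t_k-\eta$. Both have $\kappa\le2$. For small $\eta>0$, the corresponding distributions $\tilde\pi_+$ and $\tilde\pi_-$ do not depend on $\eta$.

The likelihood is continuous and nonincreasing in each censoring time. By dominated convergence, the two Bayesian posteriors tend in total variation to a common limit as $\eta\downarrow0$. It therefore suffices to prove $\|\tilde\pi_+-\tilde\pi_-\|\ge c/\sqrt n$.

Let $U_k(\beta)$ denote $S(t_k)$ for the first data set. Then $d\tilde\pi_-/d\tilde\pi_+=e^{g}$, where $g$ equals $\sum_k\log\{U_k/(U_k-e^\beta)\}$ plus a constant. All covariates lie in $[-1,1]$, so $U_k-U_k'\ge a=n$ and $U_k\le4ne^{|\beta|}$. Consequently
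$$
g'(\beta)=\sum_k\frac{e^\beta(U_k-U_k')}{U_k(U_k-e^\beta)}\ge\frac{e^{-3|\beta|}}{32}.
$$

Since $S_0\ge ne^{|\beta|}/2$, Lemma 2 gives an absolute constant $C$ with $\tilde\pi_+([-C,C])\ge1/2$. The second derivative of $-\log\tilde\pi_+$ is at most $4n$, so its density is at most $\sqrt n$.

For a small absolute constant $c_1$, the set $\{|\beta|\le C,\ |g|\le c_1/\sqrt n\}$ therefore has probability at most $1/4$. Thus $|g|>c_1/\sqrt n$ with probability at least $1/4$, and
$$\|\tilde\pi_+-\tilde\pi_-\|=\tfrac12\int|e^g-1|\,d\tilde\pi_+\ge c/\sqrt n. \qquad ∎$$

## Appendix E. Proof of Theorem 4

Constants in this appendix depend only on the design and on $\pi$.

Put $Q(y)=\inf\{t:H(t)\ge y\}$, which is strictly increasing. The survival times can be written as $Q(E_i)$. Given $(\beta,H)$, the $E_i$ are independent exponential variables with rates $\theta_i$.

Let $e=(e_1<\dots<e_m)$ be the $m$ smallest $E_i$, and put $e_0=0$. Given $(\beta,H,\sigma)$, the spacings $e_k-e_{k-1}$ are independent and exponential. The rate of the $k$th spacing is the total risk of the $k$th risk set. Call this law of $e$ $\mu_{\beta,\sigma}$. At $\beta=0$ the rates are $n-k+1$, and we write simply $\mu$.

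Let $K_\beta$ be the Markov kernel that sends $e$ to $Q(e)=(Q(e_1),\dots,Q(e_m))$, with $Q$ drawn from its prior given $\beta$. Let $\nu$ be the law of $T$, and let $\nu_\sigma$ be its law given $\sigma$. Then
$$
\varepsilon(\Pi)=\sum_\sigma\int\|\mu_{\beta,\sigma}K_\beta-\nu_\sigma\|\,PL(\beta;\sigma)\,\pi(\beta)\,d\beta . \tag{6}
$$
Indeed, both sides equal the distance between the law of $(\beta,\sigma,T)$ and the law obtained by making $\beta$ and $T$ independent given $\sigma$.

### E.1 Lengthening a spacing is nearly invisible

Let $\xi_k=(n-k+1)(e_k-e_{k-1})$, and let $\mu_k$ have density $\xi_k$ with respect to $\mu$. A draw from $\mu_k$ is obtained from $e\sim\mu$ by adding one independent exponential variable of rate $n-k+1$ to each of $e_k,\dots,e_m$.

**Lemma 3.** Suppose $\varepsilon(\Pi)\le\varepsilon$, where $\varepsilon>0$ is small enough. There is a single value $\beta_1$ such that $K=K_{\beta_1}$ satisfies
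$$
\|\mu K-\nu\|\le\alpha,\qquad\|\mu_kK-\mu K\|\le\alpha\quad(2\le k\le m),
$$
with $\alpha=C\varepsilon^{1/(2p+2)}$.

*Proof.* Put $r=\varepsilon^{1/(p+1)}$. On the unit ball, $PL\cdot\pi$ is bounded below. By (6), every ball of radius $r$ inside the unit ball contains a point $\beta$ with
$$
\max_\sigma\|\mu_{\beta,\sigma}K_\beta-\nu_\sigma\|\le C\varepsilon r^{-p}=Cr . \tag{7}
$$
The map $\beta\mapsto\mu_{\beta,\sigma}$ is twice continuously differentiable in $L^1$, and Markov kernels contract $L^1$.

Apply (7) first to the ball centred at $0$. There every $\mu_{\beta,\sigma}$ is within $Cr$ of $\mu$. Hence the $\nu_\sigma$ are within $Cr$ of one another, and so within $Cr$ of their mixture $\nu$.

Relabel so that $X_1\ne X_2$, and choose a unit vector $v$ with $X_1^\top v\ne X_2^\top v$. Let $\beta_1$ satisfy (7) in the ball centred at $\sqrt r\,v$. Then $\|\mu_{\sqrt rv,\sigma}K-\nu\|\le Cr$ for every $\sigma$, which implies the first claim.

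Let $\bar x_k(\sigma)$ be the mean of $X_i^\top v$ over the $k$th risk set. Taylor expansion in $L^1$ gives
$$
\mu_{\sqrt rv,\sigma}=\mu+\sqrt r\sum_{k=1}^m\bar x_k(\sigma)(\mu-\mu_k)+O(r).
$$
Fix $k\ge2$. Take two orders that differ only by exchanging subjects $1$ and $2$ in positions $k-1$ and $k$. They have different values of $\bar x_k$, and all their other risk-set means agree. Subtracting the two expansions and applying $K$ gives $\sqrt r\,\|\mu_kK-\mu K\|\le Cr$. ∎

In Sections E.2 to E.4, $Q$ is drawn from its prior given $\beta_1$, and $e\sim\mu$ is independent of $Q$.

### E.2 Monotone statistics depend only on the first failure

Call a Borel function of $(t_1,\dots,t_m)$ *monotone* if, for each $k$, it is either everywhere nondecreasing in $t_k$ or everywhere nonincreasing in $t_k$.

**Lemma 4.** Let $F$ be monotone with values in $\{0,1\}$. Redrawing the spacings $2,\dots,m$ of $e$ independently, with $Q$ and $e_1$ fixed, changes $F(Q(e))$ with probability at most $C\alpha$.

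*Proof.* Write $G(e)=F(Q(e))$. Let $\rho_k$ be the probability that $G$ changes when the spacings $k+1,\dots,m$ are redrawn. Then $\rho_m=0$, and we must bound $\rho_1$.

Fix $2\le k\le m$, and let $\zeta$ be an independent exponential variable of rate $n-k+1$. Obtain $e^\circ$ from $e$ by adding $\zeta$ to the coordinates $k+1,\dots,m$. Obtain $e^+$ by adding $\zeta$ to the coordinates $k,\dots,m$.

If $k=m$, then $e^\circ=e$. Otherwise only spacing $k+1$ changes, and its density at $y$ is multiplied by $(n-k+1)\{1-\exp(-y)\}\le n$. Compare both $e$ and $e^\circ$ with a version of $e$ whose spacings $k+1,\dots,m$ are redrawn. This gives
$$
\mathbb P\{G(e)\ne G(e^\circ)\}\le(n+1)\rho_k .
$$

The vectors $e^\circ$ and $e^+$ differ only in coordinate $k$, where $e^+$ is larger. Hence $G(e^+)-G(e^\circ)$ has a fixed sign. Since $e^+\sim\mu_k$, Lemma 3 gives
$$
\mathbb P\{G(e^+)\ne G(e^\circ)\}=|\mathbb EG(e^+)-\mathbb EG(e^\circ)|\le\alpha+(n+1)\rho_k .
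$$
Therefore $\mathbb P\{G(e)\ne G(e^+)\}\le\alpha+2(n+1)\rho_k$.

The vectors $e$ and $e^+$ differ only in their $k$th spacings, say $y$ and $y+\zeta$. Two independent copies of $y$, put in increasing order, have a joint density at most twice that of $(y,y+\zeta)$. So redrawing spacing $k$ alone changes $G$ with probability at most $2\alpha+4(n+1)\rho_k$.

It follows that $\rho_{k-1}\le2\alpha+(4n+5)\rho_k$. Downward induction on $k$ finishes the proof. ∎

### E.3 A monotone colouring

For nonnegative integers $y$ and $z$, let
$$
\ell(y,z)=\min\{j\ge0:\lfloor y/2^j\rfloor\ge\lfloor z/2^j\rfloor\}.
$$
This function is nonincreasing in $y$ and nondecreasing in $z$. It vanishes exactly when $y\ge z$, and it is at most $j$ when $z<2^j$.

If $\ell(y,z)=j>0$, then the binary digit of place value $2^{j-1}$ is $0$ in $y$ and $1$ in $z$. Hence
$$
\ell(y,z)=\ell(z,z')>0\quad\text{is impossible.} \tag{8}
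$$

Fix an integer $b$, and put $\chi_1(t_1,t_2)=\ell(\lfloor2^bt_1\rfloor,\lfloor2^bt_2\rfloor)$. For $k\ge2$, let
$$U=\chi_{k-1}(t_1,\dots,t_k),\qquad U'=\chi_{k-1}(t_2,\dots,t_{k+1}).$$
Define $\chi_k(t_1,\dots,t_{k+1})$ to be the vector that lists $\ell(U_s,U'_s)$ and $\ell(U'_s,U_s)$ for every coordinate $s$. It has $2^{k-1}$ entries.

Fix an integer $x\ge1$. Call a vector *good* if it is nonzero and all its entries are at most $x+1$.

**Lemma 5.**

(i) Every entry of $\chi_k$ is monotone.

(ii) If $\chi_k(t_1,\dots,t_{k+1})\ne0$, then it differs from $\chi_k(t_2,\dots,t_{k+2})$.

(iii) Suppose $0<t_1<\dots<t_m$ has smallest gap $\Delta$, and $t_m/\Delta\le\operatorname{tow}_{m-1}(x)$. Put $N=\operatorname{tow}_{m-2}(x)$. Among any $2N$ consecutive integers $b$ with $2^{-b}\le\Delta$, at least half make $\chi_{m-1}(t)$ good.

*Proof.* (i) We show by induction that each entry is monotone, with directions that alternate from one argument to the next. This is clear for $\chi_1$. If it holds for $\chi_{k-1}$, then $U_s$ and $U'_s$ move in opposite directions in each shared argument. The two arguments of $\ell$ also act in opposite directions. The two effects therefore agree, and the resulting directions alternate.

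(ii) Apply (8) to a nonzero entry.

(iii) Let $y_i$ be the least integer $j$, of either sign, with $\lfloor t_i/2^j\rfloor=\lfloor t_{i+1}/2^j\rfloor$. Then $\Delta<2^{y_i}\le2t_m$, so the $y_i$ differ from one another by at most $N$. Also $\chi_1(t_i,t_{i+1})=b+y_i>0$.

A vector $\chi_k$ is nonzero whenever $U\ne U'$. Repeated use of (ii) therefore shows that $\chi_{m-1}(t)\ne0$.

For at least half of the values of $b$, all the numbers $b+y_i$ lie in one dyadic block of length $2N$. For those values, every entry of $\chi_2$, on every three consecutive times, is at most $\log_2(2N)=\operatorname{tow}_{m-3}(x)+1$.

If the entries at one level are at most $2^y+1$ with $y\ge1$, then those at the next level are at most $y+1$. Hence the entries of $\chi_{m-1}(t)$ are at most $x+1$. ∎

### E.4 Proof of part (a)

It suffices to prove the bound with any small $\varepsilon>0$ such that $\varepsilon\ge\varepsilon(\Pi)$ in place of $\varepsilon(\Pi)$. Larger errors are covered by increasing $C$.

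Fix $b$. The *colour* of $t$ is $\chi_{m-1}(t)$ with its entries truncated at $x+2$. By Lemma 5(i), the colour is determined by $q(x+2)$ monotone indicators, where $q=2^{m-2}$.

Apply Lemma 4 to these indicators, and use Fubini's theorem to fix the redrawn spacings. This gives a function $g$ such that
$$
\mathbb P\{\text{the colour of }Q(e)\text{ differs from }g(Q,e_1)\}\le\gamma:=Cx\alpha . \tag{9}
$$

Let $\eta$ be the probability that the colour of $Q(e)$ is good. Let $E$ be a standard exponential variable independent of $Q$. The density of $e_1$ is at most $n$ times that of $E$. There are fewer than $(x+2)^q$ good colours, so some good colour $z$ satisfies
$$
\mathbb P\{g(Q,E)=z\}\ge\psi:=\frac{(\eta-\gamma)_+}{n(x+2)^q}.
$$

Take $n+1$ independent copies of $E$. By Jensen's inequality, with probability at least $\psi^{n+1}$, all of them satisfy $g(Q,E)=z$.

Deleting any specified copy and keeping the $m$ smallest of the rest gives a draw from $\mu$. By (9), outside an event of probability at most $(n+1)\gamma$, all $n+1$ of these draws have the colour predicted by $g$. Two of these draws are the vectors of order statistics
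$$(E_{(1)},\dots,E_{(m)})\quad\text{and}\quad(E_{(2)},\dots,E_{(m+1)}).$$
By Lemma 5(ii), their images under $Q$ cannot both have the good colour $z$. Therefore $\psi^{n+1}\le(n+1)\gamma$, and
$$
\eta\le Cx^{q+1}\alpha^{1/(n+1)}\quad\text{for every } b .
$$

Average this bound over $2N$ consecutive values of $b$, and let the smallest of them tend to infinity. By Lemma 5(iii), the event $\{\mathcal R\le\operatorname{tow}_{m-1}(x)\}$ has probability at most $2Cx^{q+1}\alpha^{1/(n+1)}$ under $\mu K$. Passing from $\mu K$ to $\nu$ adds at most $\alpha$. This proves (a), with $c=1/\{2(p+1)(n+1)\}$. ∎

### E.5 Proof of part (b)

**Lemma 6.** Let $L\ge m$ and $D\ge2$ be integers. Put $N_1=L(D+1)$ and $N_{k+1}=D^{N_k+2}$. For each $k\le m$, there are random integers $1\le Z_1<\dots<Z_L\le N_k$ such that the laws of any two subsequences of length $k$ are within $C_k/D$ of each other.

*Proof.* For $k=1$, take $Z_l=U+l$, with $U$ uniform on $\{1,\dots,LD\}$.

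Suppose $Z$ works for $k$. Given $Z$, draw independent variables $G_l$ uniform on $\{1,\dots,D^{Z_l}\}$, and draw $U$ uniform on $\{1,\dots,D^{N_k+1}\}$. Put
$$Z'_l=U+G_1+\dots+G_l\le N_{k+1}.$$
Fix $l_0<\dots<l_k$. Condition on $Z$ and on the $G_l$ with $l\notin\{l_1,\dots,l_k\}$. The vector
$$(Z'_{l_0},\ Z'_{l_1}-Z'_{l_0},\ \dots,\ Z'_{l_k}-Z'_{l_{k-1}})$$
is then a translate of $(U,G_{l_1},\dots,G_{l_k})$. Each coordinate is shifted by at most a fraction $2/D$ of its range, so the two laws are within $2(k+1)/D$.

The vector $(U,G_{l_1},\dots,G_{l_k})$ is obtained from $(Z_{l_1},\dots,Z_{l_k})$ by a fixed Markov kernel. We may therefore take $C_{k+1}=C_k+4(k+1)$. ∎

Put $A_k=2(N_k+2)\log_2D$. Then $A_{k+1}\le N_{k+1}^2=2^{A_k}$, so
$$2N_m+1\le A_m\le\operatorname{tow}_{m-1}(A_1).$$

Draw $Z$ from Lemma 6 with $k=m$, independently of $\beta$. Let the hazard equal a constant $\eta>0$ on each interval $(2Z_l,2Z_l+1]$. Let it equal $1$ after $2N_m+1$, and $0$ elsewhere.

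Put $l_i=\lceil E_i/\eta\rceil$. If $l_i\le L$, subject $i$ has survival time $2Z_{l_i}+V_i$, where $V_i=E_i/\eta-l_i+1$. Given $\beta$, the $V_i$ are independent of one another, of the $l_i$ and of $Z$. The law of $V_i$ is within $\theta_i\eta$ of the uniform law.

Let $\mathcal G$ be the event that $\max_i|X_i^\top\beta|\le u$ and that the $l_i$ are distinct and at most $L$. A log-concave density has exponential tails, so
$$
\mathbb P(\mathcal G^c)\le C\exp(-cu)+n^2\eta\exp(u)+n\exp\{-L\eta\exp(-u)\}.
$$
On $\mathcal G$, the $l_i$ determine $\sigma$, and $\mathcal R\le2N_m+1$. Also on $\mathcal G$, the law of $T$ given $(\beta,l_1,\dots,l_n)$ is within $C_m/D+n\eta\exp(u)$ of one fixed law. By (6), convexity and the triangle inequality,
$$
\varepsilon(\Pi)\le2\{\mathbb P(\mathcal G^c)+C_m/D+n\eta\exp(u)\}.
$$

Choose $\exp(u)$, $1/\eta$, $L$ and $D$, in this order, as large enough powers of $1/\varepsilon$, rounding up where needed. The right side is then at most $\varepsilon$, and $A_1\le\varepsilon^{-C}$. ∎

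## Appendix F. Proofs of the corollaries

*Proof of Corollary 1.* If $\varepsilon(\Pi)=0$, Theorem 4(a) gives $\mathcal R=\infty$ almost surely. This is impossible, because the failure times are finite and distinct.

For the lower bound, take $x=\lceil\log^{(m-1)}N\rceil$ in part (a). For the upper bound, take $\varepsilon=(\log^{(m-1)}N)^{-1/C}$ in part (b). ∎

*Proof of Corollary 2.* Here $\pi(\beta)\propto\prod_i\theta_i\exp(-\theta_i)$, so the $\theta_i$ are independent standard exponential variables. Put $k=j+l+2$, and let $n>k$. Let $i_1<\dots<i_k$ be the labels of the last $k$ subjects to fail. With the notation of Appendix E, define
$$
\beta'_r=\log(\theta_{i_r}/\theta_{i_k})\quad(r<k),\qquad H'(t)=\theta_{i_k}\{H(t)-E_{(n-k)}\}_+ .
$$
By the memoryless property, these $k$ subjects follow a Cox model with parameter $(\beta',H')$. Their covariates are the unit vectors of $\mathbb R^{k-1}$ and the zero vector.

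Given the labels and values of the $n-k$ smallest $E_i$, the remaining $\theta_i$ are independent exponential variables with common rate $1+E_{(n-k)}$. Hence $\beta'$ is independent of the order of the first $n-k$ failures. Its density is proportional to
$$\exp\Big(\sum_r\beta'_r\Big)\Big\{1+\sum_r\exp(\beta'_r)\Big\}^{-k}.$$
This density is positive and log-concave, and it does not depend on $n$.

It follows that the posterior of $\beta'$ given the complete order of failure is the partial posterior of the $k$-subject problem. The data of that problem are a function of the full data. By Jensen's inequality, the law $\Pi'$ of $(\beta',H')$ therefore satisfies $\varepsilon(\Pi')\le\varepsilon(\Pi_n)$. The resolution of the last $k$ failure times is at most $\mathcal R$.

Apply Theorem 4(a) to $\Pi'$ with $x=\lceil\log^{(l+1)}n\rceil$, noting that $\operatorname{tow}_{k-1}(x)\ge\operatorname{tow}_j(n)$. We obtain
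$$\varepsilon(\Pi_n)\ge c\,(\log^{(l+1)}n)^{-C},$$
with constants that depend only on $k$. Multiplying by $\log^{(l)}n$ proves the claim. ∎
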